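# AUDITBANK: MINIMAX MEASUREMENT FOR FIXED WORKFLOW BANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AuditBank selects at most $B$ of $K$ workflows and routes $N$ queries from $m$ noisy executions. In a $d$-dimensional linear model, SparseBank guarantees bank and routed regret of order $\sigma\sqrt{d\log(NK)/m}$. We replace $\log(NK)$ by $\min\{d,\log(B+K/d)\}$ and prove that this is optimal up to a universal constant for $B\ge2$ and $N\ge d$. The factor $d$ can also be reduced. Up to logarithms, it becomes $\min\{d,BK\}$ for bank regret and $\min\{d,B(N+K)\}$ for routed regret, again with matching lower bounds. The routed bound takes two rounds of measurement, and one round cannot attain it. For bounded utilities, $\widetilde O(B(N+K)/\varepsilon^2)$ executions give regret $\varepsilon$ without a linear model. Entrywise completion admits no comparable gain. All optimality claims are worst-case and at fixed confidence.

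## 1 INTRODUCTION

A workflow bank retains a few procedures from a larger pool and assigns one to each query. SparseBank (Anonymous, 2026) builds the bank by sampling a $G$-optimal design and completing the utility table by ordinary least squares (OLS). Its main guarantee is its Theorem 1 together with its Corollary 3. If $m\ge8\kappa d\log(2d/\delta)$, where $\kappa\ge1$ measures design quality, then with probability at least $1-\delta$ every entry has error at most

$$r_m(\delta)=2\sigma\sqrt{\kappa d\log(4NK/\delta)/m},\tag{1}$$

and both decision regrets are at most $\eta+2r_m(\delta)$. Here $\eta$ is the curation tolerance. The accompanying lower bound has order $\sigma\sqrt{d/m}$ and uses two workflows. It leaves open both the logarithm and the difficulty of choosing the bank.

The bank size does not appear in (1), although the final decision uses only $B$ columns of the table. We exploit this in two ways. An *audit* removes badly estimated workflows when curation proposes them. A *multilevel correction* estimates every bank's value far more accurately than the individual entries.

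Table 1 lists the results. The entrywise radius (1) cannot be improved in order when $\log(NK)\le d$. The decision guarantee can be improved by a polynomial factor.

Table 1: **The bank size enters the minimax decision rates.** Entries give $Q$ in the error $\sigma\sqrt{Q/m}$ at confidence $0.95$, for $2\le B\le K$ and $d\le NK$. SparseBank gives $Q=d\log(NK)$ in every row.

| Loss | Range | Minimax $Q$ | Sharp up to |
|---|---|---|---|
| Routed regret | $N\ge d$ | $d\min\{d,\log(B+K/d)\}$ | constants |
| Routed regret | all $N$ | $\min\{d,B(N+K)\}$ | logarithms |
| Bank regret | $B\le\min\{N,K/2\}$ | $\min\{d,BK\}$ | logarithms |
| Entrywise error | all $N$ | $d\min\{d,\log(NK)\}$ | constants |

## 2 RELATED WORK

**Exploration in contextual bandits.** With $B=K$, routed regret is contextual simple regret. The worst-case bounds of Zanette et al. (2021) and Brunskill et al. (2026) have order $\sqrt{d\min\{d,\log(NK)\}/m}$, up to further logarithms. Regret bounds with $\log K$ and no dependence on $N$ are also known (Li et al., 2019; Ruan et al., 2021), so removing $N$ alone would not be new. Without features, Shahverdikondori et al. (2026) obtain the tight rate $\sqrt{NK/m}$ for uniform weights. None of these guarantees improves when the policy may use only $B$ actions.

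**Adaptive identification.** The closest result to Theorem 1 concerns a single query. Maiti et al. (2026) find an $\varepsilon$-best arm with $O(d\log(K/(d\delta))/\varepsilon^2)$ samples by partitioning the arms and running median elimination. Theorem 1 covers any number of queries coupled through a bank. Remeasuring the current leader after a pilot is inspired by the explore-first greedy method of Li et al. (2025). Our audit applies this idea to the tail error of a whole column.

**Value estimation.** Estimating an optimal value can be cheaper than finding an optimizer (Kong et al., 2020; Maiti et al., 2026). Our correction uses multilevel Monte Carlo (Giles, 2008), which has been applied to expected maxima (Giles & Goda, 2019) and sample average approximation (Sinha & Chakrabarty, 2024). The pilot serves as a control variate, as in prediction-powered inference (Angelopoulos et al., 2023). Our contribution here is the resulting bank-and-route rate and its lower bound.

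**Design and lower-bound tools.** The pilot uses a standard exchange argument (see Madan et al., 2019). The lower bounds use Assouad's method (Yu, 1997), grouped coordinates as in Li et al. (2019), and truncated change of measure in the manner of Mannor & Tsitsiklis (2004). One construction places the incoherent vectors of DeVore (2007) in a multi-task product like those studied by Maiti et al. (2026).

## 3 PROBLEM FORMULATION

We follow SparseBank's notation. An edge $e=(i,k)\in[N]\times[K]$ has mean utility $\mu_e=z_e^\top\theta^\star$, with known $z_e\in\mathbb R^d$ and unrestricted $\theta^\star$. There are $M=NK\ge d$ edges, and their features need not span $\mathbb R^d$.

Executing $e$ returns a fresh independent draw from a distribution that depends only on $e$. Its noise $\xi$ is $\sigma$-sub-Gaussian for a known $\sigma>0$, meaning $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A procedure may choose edges using earlier outcomes.

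Let $w$ be a probability vector on queries, $\alpha c_k$ the known cost of workflow $k$, and $\mu_i$ the $i$th row of the table. The family $\mathcal S_B$ consists of the nonempty sets of at most $B$ workflows. For $S\in\mathcal S_B$ and a route $r:[N]\to S$, put

$$f_S(x)=\max_{k\in S}(x_k-\alpha c_k),\qquad F(S)=\sum_iw_if_S(\mu_i),\qquad R(S,r)=\sum_iw_i(\mu_{i,r(i)}-\alpha c_{r(i)}).$$

Fix a maximizer $S^\star$ of $F$. The two regrets of an output $(\widehat S,\widehat r)$ are

$$\mathrm{Reg}_{\rm bank}=F(S^\star)-F(\widehat S)\ \le\ \mathrm{Reg}_{\rm route}=F(S^\star)-R(\widehat S,\widehat r).$$

For a completed table $\widehat\mu$, define $\widehat F$ by replacing $\mu$ with $\widehat\mu$. Its *completion error on $S$* is

$$\mathrm{err}(S)=\sum_iw_i\max_{k\in S}|\widehat\mu_{ik}-\mu_{ik}|.$$

Curation returns a bank that maximizes a given objective over the available workflows to within $\eta\ge0$. Throughout, $0<\delta\le1/2$, and $c,C$ denote positive universal constants.

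## 4 AUDITBANK

### 4.1 Pilot design and OLS completion

Assume $m\ge8d$ and set $s=\sigma\sqrt{8d/m}$. Work in coordinates for the span of the features. Choose $\lfloor m/4\rfloor$ edges, allowing repeats, whose Gram matrix is nonsingular and whose determinant cannot be increased by replacing one edge. A determinant maximizer is one such choice. Execute these edges and let $\widehat\mu$ be the OLS table.

### 4.2 Audited curation

If $B>d$ or $d\le\log(B+K/d)$, curate once with $\widehat F$. Otherwise set

$$T=\lceil d/B\rceil,\qquad n=\lceil m/(8d)\rceil,\qquad\gamma=s/B,\qquad\tau=2s\sqrt{\log\frac{18B^3(1+K/d)}{\delta}}.$$

All workflows start active. In each round $t=1,\dots,T$:

1. Curate a bank $S_t$ from the active workflows, using $\widehat F$.
2. For each $k\in S_t$, draw a fresh query $I\sim w$. Average $n$ executions of $(I,k)$ to obtain $\overline Y$, and record the score $(|\widehat\mu_{Ik}-\overline Y|-\tau)_+$.
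3. Permanently retire each workflow whose recorded scores have average greater than $\gamma$.

Return $\widehat S=S_t$ for an independent uniform $t\in[T]$. If no workflow is active at the start of some round, stop and return any bank. In all cases, route by maximizing $\widehat\mu_{ik}-\alpha c_k$ over $k\in\widehat S$.

### 4.3 Multilevel correction and second-round routing

The second procedure takes a starting table $\mu^0$ and integers $L,n_1\ge1$. Put $J_\ell=2^{L-\ell}$ and $n_\ell=2^{\ell-1}n_1$ for $\ell\in[L]$.

For each $\ell$ and each $j\in[J_\ell]$, draw a fresh query $I\sim w$ and execute every workflow $n_\ell$ times on it. Let $y_{\ell j}\in\mathbb R^K$ hold the averages. For $\ell\ge2$, let $y'_{\ell j}$ hold the averages of the first $n_{\ell-1}$ of those executions. For $\ell=1$, let $y'_{1j}=\mu^0_I$. Define

$$\widetilde F(S)=\sum_iw_if_S(\mu_i^0)+\sum_{\ell=1}^L\frac1{J_\ell}\sum_{j=1}^{J_\ell}\big[f_S(y_{\ell j})-f_S(y'_{\ell j})\big].\tag{2}$$

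This takes $KLJ_1n_1$ executions. The edges do not depend on outcomes, so they can be run in the same round as the pilot. Appendix A.4 specifies $\mu^0$, $L$ and $n_1$, and omits the correction when the pilot already suffices.

Curate $\widehat S$ with $\widetilde F$. In a second round, apply Section 4.1 afresh to the edges $[N]\times\widehat S$, and route using that new table.

## 5 THEORY

We state the upper bounds first and then the lower bounds. Appendix A contains the proofs.

**Theorem 1** (Audited completion and regret)**.** *Let $m\ge8d$ and*

$$\rho_m(\delta)=C\sigma\sqrt{\frac{d\,[\min\{d,\log(B+K/d)\}+\log(1/\delta)]}{m}}.$$

*The procedure of Section 4.2 uses at most $m$ executions and $\lceil d/B\rceil$ curation calls. With probability at least $1-\delta$,*

$$\max\{\mathrm{err}(\widehat S),\mathrm{err}(S^\star)\}\le\rho_m(\delta),\qquad\mathrm{Reg}_{\rm bank}\le\mathrm{Reg}_{\rm route}\le\eta+2\rho_m(\delta).$$

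The radius is never larger than a constant multiple of (1), and the sample threshold loses its logarithm. For fixed $B$ and $\delta$, and $K=O(d)$, the radius is $O(\sigma\sqrt{d/m})$ for every $N$.

The next result lowers the polynomial dependence on $d$. Write

$$H=B\log(eK/B)+\log(2/\delta),\qquad\Psi(x)=KH\log(eB)\log^2(e+x/K).$$

Thus $\Psi(x)$ is $BK$ up to logarithms.

**Theorem 2** (Regret below the dimension rate)**.** *Let $D=d\log(2d/\delta)$, $m\ge8D$, and*

$$\varepsilon_m=C\sigma\sqrt{\frac{\min\{d\log(2K/\delta),\ \Psi(D)\}}m}.$$

*The procedure of Section 4.3 uses at most $m$ executions in two rounds. With probability at least $1-\delta$, it has $\max_{S\in\mathcal S_B}|\widetilde F(S)-F(S)|\le\varepsilon_m$ and*

$$\mathrm{Reg}_{\rm bank}\le\eta+2\varepsilon_m,\qquad\mathrm{Reg}_{\rm route}\le\eta+2\varepsilon_m+C\sigma\sqrt{\frac{\min\{d,NB\}\log(2B/\delta)}m}.$$

The threshold is SparseBank's with $\kappa=1$. For $N=K$, $d=K^2$ and fixed $B$, both bounds improve on (1) by $\sqrt K$, up to logarithms. Bounded utilities allow the pilot, and with it the linear model, to be dropped.

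**Corollary 3** (Arbitrary bounded tables)**.** *Let $\mu\in[0,1]^{N\times K}$ be arbitrary, $\sigma\le1$, and $m\ge8(K+NB)$. A two-round procedure with at most $m$ executions satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_{\rm route}\le\eta+C\sqrt{\frac{\Psi(m)+NB\log(2B/\delta)}m}.$$

For the lower bounds, take uniform weights, zero costs and $\mathcal N(0,\sigma^2)$ noise. Say that a loss has *lower rate $Q$* if there are features with the following property. For every $m\ge1$ and every procedure making at most $m$ executions, some $\theta^\star$ makes the loss at least $c\sigma\sqrt{Q/m}$ with probability at least $1/16$. Procedures may be adaptive and randomized.

**Theorem 4** (Lower bounds)**.** *Let $2\le B\le K$ and $1\le d\le NK$.*

*(a) If $N\ge d$, routed regret has lower rate $d\min\{d,\log(B+K/d)\}$.*

*(b) Routed regret has lower rate $\min\{d,B(N+K)\}$.*

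*(c) If $B\le\min\{N,K/2\}$, bank regret has lower rate $\min\{d,BK\}$.*

*(d) The error $\|\widehat\mu-\mu\|_\infty$ has lower rate $d\min\{d,\log(NK)\}$.*

*(e) Among procedures whose choice of edges ignores outcomes, routed regret has lower rate $d$.*

Part (e) applies to every SparseBank sampler with any estimator. The polynomial gain in routed regret therefore requires a second round.

Define the minimax error as the least bound that can be guaranteed with probability $0.95$ on all instances with given $d,N,K,B,m,\sigma$, when $\eta=0$.

**Corollary 5** (Minimax rates)**.** *The first and last rows of Table 1 give the minimax error up to universal constants for $m\ge8d$. The other two rows give it up to factors polylogarithmic in $d$ and $K$ for $m\ge8d\log(40d)$.*

## 6 LIMITATIONS

Two rows of Table 1 retain logarithmic gaps. We do not claim optimal dependence on $\delta$, and the lower bounds exclude $B=1$.

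Our procedures use feedback, and the audit needs $\sigma$. We assume identically distributed repeats of an edge, which SparseBank's formal noise condition does not require. Theorem 1 can reuse an existing curation routine. Theorem 2 requires optimizing (2), which exhaustive search does with $\eta=0$, but we give no polynomial-time method for growing $B$.

The constants are not optimized and may outweigh the gains on small tables. We report no experiments.

## 7 CONCLUSION

Choosing and routing a small bank is statistically easier than completing its utility table. For large query populations, the exact logarithmic cost is $\min\{d,\log(B+K/d)\}$. For rich representations, the rate is governed by $BK$ for selection and $B(N+K)$ for selection with routing.

## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

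Anonymous. SparseBank: Sparse measurement for fixed workflow banks. Manuscript under review, 2026.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. *AISTATS*, 2026. arXiv:2605.24803.

R. A. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. B. Giles and T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 29, 2019.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*, 2025.

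V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

M. Shahverdikondori, J. Etesami, and N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

D. Sinha and S. P. Chakrabarty. Multilevel Monte Carlo in sample average approximation: Convergence, complexity and application. arXiv:2407.18504, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

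A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

### A.1 Notation and concentration facts

Write $\Delta=\widehat\mu-\mu$. The norm $\|U\|_{\psi_2}=\inf\{A>0:\mathbb Ee^{U^2/A^2}\le2\}$ satisfies $\mathbb E|U|\le\|U\|_{\psi_2}$. We use three standard facts.

**(F1)** If $U_1,\dots,U_j$ are $b$-sub-Gaussian, possibly dependent, then $\mathbb E\exp(\max_lU_l^2/(4b^2))\le2j$. Indeed, for an independent standard normal $g$,

$$\mathbb Ee^{U_l^2/(4b^2)}=\mathbb Ee^{gU_l/(\sqrt2b)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

**(F2)** If $\mathbb Ee^{U^2/A^2}\le x$ with $x\ge2$, then $\|U\|_{\psi_2}\le A\sqrt{\log_2x}$, by Jensen's inequality.

**(F3)** For independent $U_j$ (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8),

$$\Pr\Big(\Big|\sum_j(U_j-\mathbb EU_j)\Big|>x\Big)\le2\exp\Big(-cx^2\Big/\sum_j\|U_j\|_{\psi_2}^2\Big).$$

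Also $|f_S(x)-f_S(y)|\le\max_{k\in S}|x_k-y_k|$. Hence, if $\widehat r$ maximizes the completed utilities within $S$,

$$|\widehat F(S)-F(S)|\le\mathrm{err}(S),\qquad R(S,\widehat r)\ge\widehat F(S)-\mathrm{err}(S).\tag{3}$$

### A.2 Pilot completion

**Lemma 6** (Pilot errors)**.** *Each $\Delta_e$ is $s$-sub-Gaussian. Each of the following holds with probability at least $1-\delta$.*

*(a) $\|\Delta\|_\infty\le Cs\sqrt{\min\{d,\log M\}+\log(1/\delta)}$.*

*(b) For a fixed nonempty $S\subseteq[K]$, with the norm taken over $I\sim w$ only,*

$$\mathrm{err}(S)\le\Big\|\max_{k\in S}|\Delta_{Ik}|\Big\|_{\psi_2}\le2s\sqrt{\log_2(2|S|/\delta)}.$$

*Proof.* Let $d'\le d$ be the feature rank; the case $d'=0$ is trivial. Let $X$ have the $n_0=\lfloor m/4\rfloor$ pilot rows and put $V=X^\top X$. Fix $e$, and set $h=z_e^\top V^{-1}z_e$ and $V'=V+z_ez_e^\top$.

The leverages of the $n_0+1$ rows with respect to $V'$ sum to $d'$. Deleting a row of leverage $\lambda$ multiplies $\det V'$ by $1-\lambda$. No replacement increases $\det V$, so the added row has the smallest leverage. That leverage is $h/(1+h)$. Therefore $h/(1+h)\le d'/(n_0+1)$, and

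$$h\le\frac{d'}{n_0+1-d'}\le\frac{8d}m.$$

Thus $\Delta_e=z_e^\top V^{-1}X^\top\xi$ has variance proxy $\sigma^2h\le s^2$.

For (a), a union bound gives the radius $s\sqrt{2\log(2M/\delta)}$. Alternatively, every unit projection of $g=V^{-1/2}X^\top\xi$ is $\sigma$-sub-Gaussian. A $1/2$-net of the sphere with at most $5^d$ points gives $\|g\|_2\le2\sigma\sqrt{2\log(5^d/\delta)}$ with probability at least $1-\delta$. Also $|\Delta_e|\le\sqrt{8d/m}\,\|g\|_2$ for all $e$. Use whichever of these two deterministic radii is smaller.

For (b), (F1) and Markov's inequality give

$$\sum_iw_i\exp\Big(\max_{k\in S}\Delta_{ik}^2/(4s^2)\Big)\le2|S|/\delta$$

with probability at least $1-\delta$. Apply (F2). □

### A.3 Audited completion

The audit rests on two properties of a running average. It rarely crosses a threshold when the scores are small, and it crosses quickly when their mean is large.

**Lemma 7** (Running-average test)**.** *Let $X_1,X_2,\dots$ be i.i.d. and nonnegative, with mean $\nu$ and finite second moment $q$. For $\gamma>0$, let $T_0$ be the first $j$ at which $\overline X_j=j^{-1}\sum_{l\le j}X_l$ exceeds $\gamma$. Then $\Pr(T_0<\infty)\le q/\gamma^2$. If $\nu>2\gamma$, then $\mathbb ET_0\le9q/(4\gamma^2)$.*

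*Proof.* For each $j$, the reversed sequence $\overline X_j,\dots,\overline X_1$ is a martingale. Doob's inequality for its square bounds $\Pr(T_0\le j)$ by $q/\gamma^2$. Let $j\to\infty$.

Nonnegativity gives $\mathbb Ee^{-\lambda X_1}\le\exp(-\lambda\nu+\lambda^2q/2)$ for $\lambda\ge0$. If $\nu>2\gamma$, the choice $\lambda=\nu/(2q)$ yields

$$\Pr(T_0>j)\le\Pr(\overline X_j\le\nu/2)\le e^{-j\nu^2/(8q)}.$$

Summing over $j$ and using $q\ge\nu^2$ gives $\mathbb ET_0\le1+8q/\nu^2\le9q/\nu^2\le9q/(4\gamma^2)$. □

*Proof of Theorem 1.* It suffices to bound both completion errors and to show that $S^\star$ is available when $\widehat S$ is curated. Then (3) gives

$$R(\widehat S,\widehat r)\ge\widehat F(S^\star)-\eta-\mathrm{err}(\widehat S)\ge F(S^\star)-\eta-\mathrm{err}(S^\star)-\mathrm{err}(\widehat S).$$

**Cases without an audit.** If $d\le\log(B+K/d)$, apply Lemma 6(a). Otherwise, if $B>d$, then $K\le BK/d\le(B+K/d)^2$, and Lemma 6(b) with $S=[K]$ suffices.

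**Budget.** In the remaining case $B\le d$. Then $TB\le2d$ and $n\le m/(4d)$, so the audit uses at most $m/2$ executions.

**Scores.** Generate in advance an infinite sequence $X_{k,1},X_{k,2},\dots$ of scores for each workflow, and let the audit read them in order. Given the pilot, each sequence is i.i.d. Denote its conditional mean and second moment by $\nu_k$ and $q_k$, and its crossing time in Lemma 7 by $T_k$.

Given only the sampled query, $\widehat\mu_{Ik}-\overline Y$ is the difference of independent sub-Gaussian errors with variance proxies $s^2$ and $\sigma^2/n\le s^2$. Therefore

$$\mathbb Eq_k\le\int_0^\infty4x\,e^{-(\tau+x)^2/(4s^2)}\,dx\le8s^2e^{-\tau^2/(4s^2)}=\beta\gamma^2,\qquad\beta:=8B^2e^{-\tau^2/(4s^2)}.\tag{4}$$

Call workflow $k$ *bad* if $\nu_k>2\gamma$. This depends only on the pilot. Jensen's inequality over the audit noise gives $\nu_k\ge\sum_iw_i(|\Delta_{ik}|-\tau)_+$. Any bank $S$ with no bad workflow thus satisfies

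$$\mathrm{err}(S)\le\tau+\sum_{k\in S}\sum_iw_i(|\Delta_{ik}|-\tau)_+\le\tau+2B\gamma=\tau+2s.\tag{5}$$

**The oracle bank.** By Lemma 7 and (4), some member of $S^\star$ is retired with probability at most $B\beta$. Since $\nu_k^2\le q_k$, some member is bad with probability at most $B\beta/4$.

**The returned bank.** Each round whose bank contains $k$ reads one of its scores, so there are at most $T_k$ such rounds. By Lemma 7 and (4), the expected number of rounds whose bank contains a bad workflow is at most

$$\sum_k\mathbb E\big[T_k\mathbf 1\{k\text{ is bad}\}\big]\le\tfrac94K\beta.$$

The uniformly chosen round is one of these with probability at most $9K\beta/(4T)\le9BK\beta/(4d)$.

The three failure probabilities sum to at most $\frac94B\beta(1+K/d)=\delta$. Outside these events, $S^\star$ stays active, all $T$ rounds take place, and (5) holds for both $S^\star$ and $\widehat S$. Finally, $B^3(1+K/d)\le(B+K/d)^4$ gives $\tau+2s\le\rho_m(\delta)$. □

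### A.4 Uniform bank-value estimation

**Lemma 8** (Multilevel error)**.** *Fix $\mu^0$, and suppose $\|\max_{k\in[K]}|\mu^0_{Ik}-\mu_{Ik}|\|_{\psi_2}\le A$ for $I\sim w$. With probability at least $1-\delta$,*

$$\max_{S\in\mathcal S_B}|\widetilde F(S)-F(S)|\le C\sqrt{\frac H{J_1}\Big(A^2+\frac{L\sigma^2\log(eB)}{n_1}\Big)}.\tag{6}$$

*No linear model is needed.*

*Proof.* Fix $S$. The variables $W_{\ell j}=f_S(y_{\ell j})-f_S(y'_{\ell j})$ are independent. For $\ell\ge2$, the vector $y'_{\ell j}$ has the law of $y_{\ell-1,1}$. Expectations in (2) therefore telescope to $\mathbb E\widetilde F(S)=\mathbb Ef_S(y_{L1})$.

Apply (F1) conditionally on the sampled query $I$, average over $I$, and apply (F2). This gives

$$\|f_S(y_{\ell j})-f_S(\mu_I)\|_{\psi_2}\le C\sigma\sqrt{\log(eB)/n_\ell}.$$

Since $n_L=J_1n_1$, the bias of $\widetilde F(S)$ is at most $C\sigma\sqrt{\log(eB)/(J_1n_1)}$. The triangle inequality also gives

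$$\|W_{\ell j}\|_{\psi_2}\le C\sigma\sqrt{\log(eB)/n_\ell}+A\mathbf 1\{\ell=1\}.$$

As $J_\ell n_\ell=J_1n_1$ at every level,

$$\sum_{\ell,j}\|W_{\ell j}/J_\ell\|_{\psi_2}^2\le\frac C{J_1}\Big(A^2+\frac{L\sigma^2\log(eB)}{n_1}\Big).$$

Apply (F3) and a union bound over $|\mathcal S_B|\le(eK/B)^B$ banks. The bias is absorbed because $H\ge1$. □

*Proof of Theorem 2.* Give each application of a lemma failure probability $\delta/3$, which changes only constants. Note that $D\ge d$.

If $d\log(2K/\delta)\le\Psi(D)$, take $\widetilde F=\widehat F$. The uniform bound follows from (3) and Lemma 6(b) with $S=[K]$.

Otherwise $d>K$, because $\Psi(D)\ge K\log(2K/\delta)$. Take $\mu^0=\widehat\mu$, let $L$ be the largest integer with $KL2^{L-1}\le D$, and put $n_1=\lfloor m/(4KLJ_1)\rfloor$. The correction uses at most $m/4$ executions, and

$$J_1>\frac D{4KL},\qquad J_1n_1\ge\frac m{8KL},\qquad L\le C\log(e+D/K).$$

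Lemma 6(b) with $S=[K]$ allows $A^2=C\sigma^2D/m$. Condition on the pilot and apply Lemma 8. The square of the right side of (6) is at most

$$C\sigma^2HKL^2\log(eB)/m\le C\sigma^2\Psi(D)/m.$$

This proves the uniform bound in both cases. Curation then gives $\mathrm{Reg}_{\rm bank}\le\eta+2\varepsilon_m$.

Now condition on $\widehat S$. The features on $[N]\times\widehat S$ have rank at most $\min\{d,NB\}$, so Lemma 6 applies to the second round with this number in place of $d$. By (3), routing loses at most twice the new table's completion error on $\widehat S$. Lemma 6(b) bounds this by the stated last term. The total number of executions is at most $3m/4$. □

*Proof of Corollary 3.* Take $\mu^0=0$, $A=2$ and $n_1=1$. Let $L$ be the largest integer with $KL2^{L-1}\le m/2$. Then $J_1>m/(8KL)$ and $L\le C\log(e+m/K)$, so (6) is at most $C\sqrt{\Psi(m)/m}$. In the second round, give each edge of $[N]\times\widehat S$ its own indicator feature. This represents any table in dimension at most $NB\le m/8$. Conclude as in the last paragraph of the preceding proof. □

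### A.5 Two information lemmas

From here on the noise is Gaussian, and transcripts include the procedure's internal randomness.

**Lemma 9** (Hidden signs)**.** *Let $v$ be uniform on $\{\pm1\}^G$. Suppose $\theta^\star$ equals $av$ on $G$ coordinates and zero elsewhere, and all feature entries lie in $\{0,\pm1\}$. Let $U_b$ count executions whose feature is nonzero in the $b$th of those coordinates. Every function $g$ of the transcript with values in $[-1,1]$ satisfies*

$$\mathbb E[v_bg]\le(a/\sigma)\sqrt{\mathbb EU_b}.$$

*Proof.* Let $v'$ be $v$ with sign $b$ flipped. The chain rule gives $\mathrm{KL}(P_v\|P_{v'})=2a^2\mathbb E_vU_b/\sigma^2$. By Pinsker's inequality, $\frac12|\mathbb E_vg-\mathbb E_{v'}g|\le(a/\sigma)\sqrt{\mathbb E_vU_b}$. The quantity $\mathbb E[v_bg]$ is the average over $v$ of $\frac12v_b(\mathbb E_vg-\mathbb E_{v'}g)$. Apply Jensen's inequality. □

**Lemma 10** (Hidden codeword)**.** *Let $x_1,\dots,x_h$ be unit vectors with $|\langle x_j,x_l\rangle|\le\chi$ for $j\ne l$. Suppose that, in one block of coordinates, each feature equals zero or some $x_j$. In the latter case the edge has label $j$. Fix $\theta^\star$ outside the block, and let $P_j$ be the transcript law when its block is $ax_j$.*

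*Let $U$ count executions of labelled edges. Suppose the procedure outputs $g:[h]\to[0,1]$ with $\sum_jg(j)\le\ell$. For all $u,u'>0$,*

$$\frac1h\sum_j\mathbb E_j\big[g(j)\mathbf 1\{U\le u\}\big]\le\sqrt{\frac{\ell+u/u'}h}\,\exp\Big(\frac{a^2(u'+\chi^2u)}{2\sigma^2}\Big).$$

*Proof.* Modify the procedure to stop with $g=0$ just before $U$ would exceed $u$. The left side is unchanged, so assume $U\le u$ always.

Let $\phi_j=1$ if label $j$ is requested more than $u'$ times, and $\phi_j=g(j)$ otherwise. On every path, $\phi_j\ge g(j)$ and $\sum_j\phi_j\le\ell+u/u'$. Moreover, $\phi_j$ is determined by the transcript stopped just before the number of label-$j$ executions would exceed $u'$.

Let $P_0$ be the law with the block set to zero. On that stopped transcript, $dP_j/dP_0=e^{W-\mathcal I/2}$, where $W=\sum_tb_t\zeta_t$ and $\mathcal I=\sum_tb_t^2$. Here $\sigma b_t$ is the predictable shift in the mean of execution $t$, and the $\zeta_t$ are standard normal under $P_0$. The stopping rule ensures

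$$\mathcal I\le\mathcal I_0:=a^2(u'+\chi^2u)/\sigma^2.$$

The exponential martingale identity $\mathbb E_0e^{2W-2\mathcal I}=1$ shows that the likelihood ratio has second moment at most $e^{\mathcal I_0}$. Cauchy–Schwarz gives $\mathbb E_j\phi_j\le(e^{\mathcal I_0}\mathbb E_0\phi_j)^{1/2}$. Average over $j$ and use concavity of the square root. □

### A.6 Lower bounds

**Conventions.** A construction with $N_0\le N$ *query types* makes $\lfloor N/N_0\rfloor$ identical queries of each type. Each type then has weight at least $1/(2N_0)$. All unspecified features and coordinates are zero.

Most constructions bound the loss below by a multiple of a variable $\Phi\in[0,1]$ whose mean under a prior is at least $1/8$. This implies $\Pr(\Phi\ge1/16)\ge1/16$ under the prior, and hence under some fixed parameter.

*Proof of Theorem 4(a).* We treat $\log B$ and $\log(K/d)$ separately.

**Step 1: the bank-size term.** Put $J=\min\{d,\lfloor\log_2B\rfloor\}$, $N_0=\lfloor d/J\rfloor$ and $G=N_0J\ge d/2$. Give each query type its own $J$ coordinates. Index $2^J\le B$ workflows by $x\in\{\pm1\}^J$. On a given type, workflow $x$ has feature $x$ in that type's coordinates. Let $\theta^\star=av$ with uniform signs and $a=\frac\sigma2\sqrt{N_0/m}$.

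The optimum earns $aJ$ on each typed query. Let $g_b$ be the average $b$th feature entry of the routed edges, over the queries whose type owns coordinate $b$. Then

$$\mathrm{Reg}_{\rm route}\ge aJ\Phi,\qquad\Phi=\frac1{2G}\sum_b(1-v_bg_b).$$

Since $\sum_bU_b\le Jm$, Lemma 9 gives $G^{-1}\sum_b\mathbb E[v_bg_b]\le(a/\sigma)\sqrt{Jm/G}=1/2$. Thus $\mathbb E\Phi\ge1/4$. As $aJ=\frac\sigma2\sqrt{GJ/m}$, this gives lower rate $d\min\{d,\log B\}$.

If $d<256$ or $K<64d$, Step 1 already proves (a). Assume from now on that $d\ge256$ and $K\ge64d$.

**Step 2: parameters for the pool-size term.** We choose integers $J,h$ and a power of four $p\ge64$ such that

$$d/4\le Jp\le d,\qquad64p\le h\le p^2,\qquad h^J\le K,\qquad J\log(h/p)\ge c\min\{d,\log(K/d)\}.\tag{7}$$

If $K\le d^6$, take $J=1$, let $p$ be the largest power of four not exceeding $d$, and set $h=\min\{K,p^2\}$. Then $h/p\ge\min\{K/d,d/4\}\ge64$. The last condition follows from $K/d\le d^5$ and $d/4\ge d^{3/4}$.

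If $K>d^6$, let $p\ge64$ be the least power of four with $p^{2\lfloor d/p\rfloor}\le K$. The largest power of four not exceeding $d$ qualifies, so $p\le d$. Take $J=\lfloor d/p\rfloor\ge d/(2p)$ and $h=p^2$. If $p=64$, then $J\ge d/128$. Otherwise $p/4$ does not qualify, so $\log K<(8d/p)\log p\le16J\log p$. In both cases (7) holds.

**Step 3: a product of codebooks.** Let $q=\sqrt p$, which is a power of two. Take $h\le q^4$ distinct polynomials of degree at most three over $\mathbb F_q$. Let $x_j\in\mathbb R^{q\times q}$ be the indicator of the $j$th graph, divided by $\sqrt q$. Distinct graphs share at most three points. These unit vectors therefore have pairwise inner products in $[0,\chi]$, where $\chi=3/\sqrt p\le1/2$.

Use one query type. Workflow $(j_1,\dots,j_J)\in[h]^J$ has feature $(x_{j_1},\dots,x_{j_J})$. Draw $v$ uniformly from $[h]^J$, and set

$$\theta^\star=a(x_{v_1},\dots,x_{v_J}),\qquad a^2=\frac{\sigma^2p\log(h/p)}{20m}.$$

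Let $g_b(j)$ be the fraction of queries routed to a workflow whose $b$th label is $j$. Each wrong or absent label costs at least $a/2$, so

$$\mathrm{Reg}_{\rm route}\ge aJ\Phi/2,\qquad\Phi=1-\frac1J\sum_bg_b(v_b).$$

Condition on the other blocks, and apply Lemma 10 with $\ell=1$, $u=m$ and $u'=m/p$. This gives

$$\mathbb Eg_b(v_b)\le\sqrt{2p/h}\;e^{5a^2m/(p\sigma^2)}=\sqrt2\,(p/h)^{1/4}\le1/2.$$

Hence $\mathbb E\Phi\ge1/2$. By (7), $(aJ)^2\ge c\sigma^2d\min\{d,\log(K/d)\}/m$. Since $\log(B+K/d)\le\log B+\log(K/d)$ here, the stronger of Steps 1 and 3 proves (a). □

*Proof of Theorem 4(b) and (c).* Most cases use one construction.

**Indicator blocks.** Suppose $d\ge2$, $N'\le N$, $2\le K'\le K$ and $\min\{N',K'\}\le B$. Put $h=\min\{d,K'\}$ and $G=\min\{N',\lfloor d/h\rfloor\}$. Then

$$\tfrac12\min\{d,N'K'\}\le Gh\le d.$$

Use $G$ query types and $h$ workflows, with one indicator coordinate per pair. For each type $b$, an independent uniform workflow $v_b\in[h]$ has mean $a$, and all others have mean zero. Since $\min\{G,h\}\le B$, one feasible bank contains every $v_b$.

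For routed regret, let $g_b(j)$ be the fraction of type-$b$ queries sent to $j$. For bank regret, assume $h\ge2B$ and let $g_b(j)=\mathbf 1\{j\in\widehat S\}$. In either case $\sum_jg_b(j)\le h/2$, and the loss is at least $a\Phi/2$ with $\Phi=1-G^{-1}\sum_bg_b(v_b)$.

Apply Lemma 10 to each type, conditionally on the others, with

$$\chi=0,\qquad\ell=h/2,\qquad u=16m/G,\qquad u'=16u/h,\qquad a^2=\frac{\sigma^2}{8u'}=\frac{\sigma^2Gh}{2048m}.$$

Its right side is $\frac34e^{1/16}<\frac{13}{16}$. The execution counts $U_b$ of the types sum to at most $m$, so $G^{-1}\sum_b\Pr(U_b>u)\le1/16$. Thus $\mathbb E\Phi\ge1/8$, which gives lower rate $\min\{d,N'K'\}$.

**Routed regret.** For $d\ge2$, take $(N',K')=(N,B)$ and then $(\min\{N,B\},K)$. Because $d\le NK$, the resulting rates are $\min\{d,NB\}$ and $\min\{d,BK\}$. The larger is at least half of $\min\{d,B(N+K)\}$. For $d=1$, use Step 1 above. This proves (b).

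**Bank regret.** If $d\ge2B$, take $(N',K')=(B,K)$. Then $h\ge2B$, and (c) follows.

If $d<2B$, put $G=\min\{d,B\}\ge d/2$ and use $B$ query types. Assign each type $i$ a coordinate $b(i)\in[G]$, using each coordinate at most $2B/G$ times. Introduce $2B\le K$ workflows $(i,\pm)$. Workflow $(i,\pm)$ has feature $\pm\mathbf e_{b(i)}$ on type $i$ and zero elsewhere. Let $\theta^\star=av$ with uniform signs and $a=\frac\sigma4\sqrt{G/m}$.

Let $\Phi$ be the fraction of types $i$ for which $(i,v_{b(i)})\notin\widehat S$. Then $\mathrm{Reg}_{\rm bank}\ge a\Phi/2$. Put $g_i=\mathbf 1\{(i,+)\in\widehat S\}-\mathbf 1\{(i,-)\in\widehat S\}$. The constraint $|\widehat S|\le B$ gives

$$1-\Phi\le\frac12+\frac1{2B}\sum_iv_{b(i)}g_i.$$

By Lemma 9 and $\sum_bU_b\le m$, we have $B^{-1}\sum_i\mathbb E[v_{b(i)}g_i]\le2(a/\sigma)\sqrt{m/G}=1/2$. Thus $\mathbb E\Phi\ge1/4$, which gives lower rate $d$ and completes (c). □

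*Proof of Theorem 4(d).* First give $d$ edges the standard basis vectors as features. Let $\theta^\star=av$ with uniform signs, where $a^2=\sigma^2dy/(64m)$ and $y=\log(2d)$.

The likelihood factors over coordinates, even under adaptive sampling. The signs are therefore independent given the transcript. The log-odds $\lambda_b$ of sign $b$ equal $2a/\sigma^2$ times the sum of the outcomes on edge $b$. The noise in that sum is a martingale with second moment $\sigma^2\mathbb EU_b$, so

$$\mathbb E|\lambda_b|\le2a^2\mathbb EU_b/\sigma^2+2a\sqrt{\mathbb EU_b}/\sigma.$$

For $\overline\lambda=d^{-1}\sum_b|\lambda_b|$, this gives $\mathbb E\overline\lambda\le y/32+\sqrt y/4\le y/2$. With probability at least $1/2$ we then have $\overline\lambda\le y$. On that event every sign vector has posterior probability at most

$$\prod_b\Big(1-\frac1{1+e^{|\lambda_b|}}\Big)\le\exp\Big(-\frac d2e^{-\overline\lambda}\Big)\le e^{-1/4}.$$

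An entrywise error below $a$ would recover all signs. The error is thus at least $a$ with probability at least $(1-e^{-1/4})/2>1/16$. This gives lower rate $d\log(2d)$, which proves (d) if $d<256$ or $M<64d$.

Otherwise, use Steps 2 and 3 with $M$ in place of $K$, placing the $h^J$ feature vectors on distinct edges. Select an edge maximizing $\widehat\mu$, and let $g_b$ indicate its $b$th label. Its mean is within $2\|\widehat\mu-\mu\|_\infty$ of the largest mean, so $\|\widehat\mu-\mu\|_\infty\ge aJ\Phi/4$. This gives lower rate $d\min\{d,\log(M/d)\}$. Since $\log M\le\log(2d)+\log(M/d)$, the stronger of the two bounds proves (d). □

*Proof of Theorem 4(e).* If $d\le K$, apply (b). Otherwise use $G=\lfloor d/K\rfloor\le N$ query types, with one indicator coordinate for each type and workflow. The law of the selected edges does not depend on $\theta^\star$. Some workflow $k_0$ therefore receives at most $m/K$ executions in expectation under every parameter.

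Give $k_0$ mean $av_b$ on type $b$, with uniform signs and $a=\frac\sigma2\sqrt{GK/m}$. All other means are zero. Since $B\ge2$, the optimum earns $a(v_b)_+$ on type $b$. Let $(1+g_b)/2$ be the fraction of that type routed to $k_0$. Then

$$\mathrm{Reg}_{\rm route}\ge a\Phi/2,\qquad\Phi=\frac1{2G}\sum_b(1-v_bg_b).$$

Lemma 9 and $\sum_b\mathbb EU_b\le m/K$ give $\mathbb E\Phi\ge1/4$. Finally, $GK\ge d/2$. □

*Proof of Corollary 5.* Set $\delta=0.05$. Theorem 1, Theorem 2 and Lemma 6(a) give the upper bounds. Since $1/16>0.05$, Theorem 4(a)–(d) gives the lower bounds. □
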